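# Clustering DNA Storage Reads in Subquadratic Time at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reading data from synthetic DNA requires grouping $n$ noisy reads according to which of $k$ random length-$m$ references produced them. For small edit rate $p$, Rashtchian et al. recover most clusters with roughly $\max\{n^{1+O(p)},\,n^2/m^{\Omega(1/p)}\}$ comparisons. This bound is $n^{2-o(1)}$ unless the reads have polynomial length. We give an algorithm that recovers every cluster from reads of length $O(\log n)$ in total time $O(n^{1+\varepsilon}k^{\theta})$. It works at every noise rate, with $\theta\le\min\{p,1/2\}$. More generally, we prove a dichotomy for all memoryless channels that replace each character by a string of bounded length. Either logarithmic-length reads can be clustered in time $O(n^{1+\varepsilon}\sqrt k)$, or no algorithm recovers the clusters even from reads of length $n^{1/5}$. Hash-and-compare methods cannot achieve any noise-independent exponent below two, and improving ours would give a faster algorithm for the light bulb problem.

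## 1 Introduction

A DNA storage system writes a file as many short, pseudo-random strings, called *references*. Sequencing returns an unordered collection of *reads*, which are copies of the references damaged by insertions, deletions, and substitutions. Decoding begins by clustering the reads by reference. There are far too many reads to compare all pairs.

Rashtchian et al. [23] formalized this task and analyzed an algorithm that hashes substrings. Their main theorem (Theorems 4.1 and C.1 in [23]) assumes that the edit rate $p$ is below a small constant. For fixed cluster size and fixed accuracy below one, it bounds the expected number of comparisons by
$$O\Big(\max\Big\{n^{1+2p}m^{2+2p},\ \frac{n^2}{m^{\Omega(1/p)}}\Big\}\Big).$$
The second term arises because two reads of one reference typically share error-free substrings of length only $O(\log m/p)$. Other bucketing methods handle short reads when $p$ is small [18, 20], but their exponents deteriorate as the noise grows.

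This leaves two questions. (1) Is truly subquadratic clustering of short reads possible at every noise level? (2) Must the exponent approach two as the noise approaches its maximum?

**Our Contributions** The answers are yes and no, respectively. We reduce clustering to finding correlated pairs of unit vectors. The reduction handles all synchronization errors at a cost of a factor $n^{\varepsilon}$, which makes fast matrix multiplication applicable to edit noise. In the model of [23], the guarantees compare as follows.

| | Rashtchian et al. [23] | Theorem 4.3 |
|---|---|---|
| Noise rate | small $p$ | every $p\in[0,1]$ |
| Cost for $C_0\ln n\le m\le n^{o(1)}$ | $n^{2-o(1)}$ comparisons | $n^{1+\varepsilon}k^\theta$ time |
| Cost for long reads | $n^{1+2p}m^{2+2p}$ comparisons | $n^{1+\varepsilon}k^\theta$ time |
| Clusters recovered | most, in expectation | all, with probability $1-1/n$ |
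| Cluster sizes | equal | arbitrary and unknown |

**Speed:** The exponent satisfies $\theta=2p/3+O(p^2)$ and $\theta\le 2\omega/3-1$, where $\omega$ is the matrix multiplication exponent. The recent bound $\omega\le 9/4$ [21] gives total time $O(n^{3/2+\varepsilon})$ at every noise level. The earlier bound $\omega<2.372$ [2] gives $O(n^{1.582})$.

**Generality:** The same noise-independent bound holds for every bounded memoryless channel on which logarithmic-length reads can be clustered at all (Theorem 4.4).

**Limits:** Logarithmic read length is necessary. Data-independent bucketing needs nearly quadratic time at high noise. A noise-independent exponent below $2\omega/3$ would improve the best bound known for the light bulb problem (Theorem 4.5).

These results are asymptotic. The constant $C_0$ depends on $\varepsilon$ and on the channel, and it is large.

### 1.1 Outline

Section 2 defines the model, and Section 3 presents the algorithm. Section 4 states our results, which are proved in Appendices A–D. Section 5 reviews earlier work and the ideas we borrow, and Section 6 lists open questions.

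## 2 Channel Model and Problem Statement

Let $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$. We use Dobrushin's synchronization channels [9], restricted to bounded output length.

**Definition 2.1 (Channel).** A *channel* assigns to each letter of $\Sigma$ a distribution on strings over $\Sigma$ of length at most $\Lambda$, where $\Lambda\ge1$ is an integer. A *noisy copy* of $z$ is obtained by replacing each letter independently with a sample from its distribution and concatenating the results. We write $Q(x\mid z)$ for the probability that this copy equals $x$, and $\mu$ for the expected output length of a uniform letter.

**Definition 2.2 (Edit channel).** In the *edit channel*, each letter is

- deleted, with probability $p_D$;
- replaced by a uniform letter, with probability $p_S$;
- kept and followed by a new uniform letter, with probability $p_I$;
- kept unchanged otherwise.

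The letter *survives* with probability $a=1-p_D-p_S$.

The $p$-noisy copies of [23] are the case $p_D=p_I=p_S=p/3$. If $a=0$, then reads are independent of their references, so we assume $a>0$.

**Data Model** Let $\mathbf C$ be any partition of $\{1,\dots,n\}$ into $k$ clusters. Each cluster receives an independent uniform *center* in $\Sigma^m$, which models its reference. The $i$th read is an independent noisy copy of the center of the cluster containing $i$.

**Problem Statement** Given the $n$ reads, output $\mathbf C$. This corresponds to accuracy $\mathcal A_\gamma=1$ for every $\gamma$ in the notation of [23]. The algorithm knows the channel, but not $k$ or the cluster sizes.

The channel is fixed, and hidden constants may depend on it and on $\varepsilon$. We assume random access to the reads. Arithmetic on reals and Gaussian sampling have unit cost.

## 3 Exactly Clustering DNA Storage Datasets

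We cut each read into $d=O(\log n)$ windows of constant length and record one number per window. Two reads in a cluster give correlated vectors when their windows come from nearly the same parts of the center. Insertions and deletions shift the correct cuts, and a naive search over the cuts of a read would cost $2^{\Omega(d)}$, a large power of $n$. We show that a fixed list of $n^\delta$ cut sequences suffices, for any $\delta>0$.

### 3.1 Informative Statistics

A *statistic* is a function $f:\Sigma^q\to[-1,1]$, for some $q\ge1$. Let $F(x)$ be the sum of $f$ over all $q$-grams of $x$, counted with multiplicity.

**Definition 3.1.** Let $x,y$ be independent noisy copies of one uniform center of length $B$, and let $V_B=\mathbb E[F(x)^2]$. The statistic $f$ is *centered* if $\mathbb E F(x)=o(B)$. For $\rho\in(0,1]$, it is *$\rho$-informative* if it is centered and there is a $\nu>0$ such that, for all large $B$,
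$$V_B\ge\nu B\qquad\text{and}\qquad \mathbb E[F(x)F(y)]\ge\rho V_B .$$

For the edit channel, it suffices to let $F$ count the letters $\mathsf A,\mathsf C$ minus the letters $\mathsf G,\mathsf T$ (Lemma C.1).

### 3.2 Schedules

Fix a block length $B$ and a dimension $d$. Set
$$h=\lceil B^{2/3}\rceil,\qquad H=h+1,\qquad \zeta=2\Lambda B^{-1/6}.$$
Consider any integers $j_0=0,j_1,\dots,j_d$ with $\sum_t|j_t-j_{t-1}|\le\zeta d$. They define cut positions
$$w_0=0,\qquad w_t=\max\{w_{t-1},\ \lfloor\mu Bt\rfloor+hj_t\}.$$
We call $w$ a *schedule* if, in addition, $w_t-w_{t-1}\le(\Lambda+1)B$ for all $t$. Let $\mathcal W$ be the set of schedules. It does not depend on the data.

### 3.3 Block Signatures

Let $P_x(i)$ be the value of $F$ on the first $\min\{i,|x|\}$ characters of $x$. The *signature* $\sigma_w(x)\in\mathbb R^d$ has coordinates
$$\sigma_w(x)_t=\frac{P_x(w_t)-P_x(w_{t-1})}{\sqrt{V_B}} .$$
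It is *usable* if its Euclidean norm is at least $\sqrt d/2$. In that case we write $\hat\sigma_w(x)=\sigma_w(x)/\|\sigma_w(x)\|$. A signature depends only on the first $(\Lambda+1)Bd$ characters of the read.

### 3.4 Algorithm Description

The subroutine MATCH takes two lists of unit vectors and returns the pairs with inner product at least a threshold $\alpha$. Appendix B implements it by hashing or by matrix multiplication, whichever is faster.

**Algorithm 1** Clustering with block signatures

```
1: function CLUSTER(S)
2:   If S contains one read, return {S}.
3:   Split S into halves S1, S2. Set C1 = CLUSTER(S1), C2 = CLUSTER(S2).
4:   Choose one representative from each cluster of C1 and of C2.
5:   For each pair of schedules (w, w'):
6:     L1 = normalized usable w-signatures of the representatives of C1.
7:     L2 = normalized usable w'-signatures of the representatives of C2.
8:     Record the pairs returned by MATCH(L1, L2).
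9:   Merge the two clusters of each recorded pair and return the result.
```

The recursion ensures that each list has at most $k$ vectors and that each vector has at most one true partner.

## 4 Analysis of the Algorithm

### 4.1 Separation Under Block Signatures

Our analysis does not require the clusters to be separated in edit distance. It uses the following separation instead, proved in Appendix A.

**Proposition 4.1.** *Let $f$ be $\rho$-informative, let $0<\beta<\alpha<\rho$, and let $0<\delta\le1$. There are constants $A,B$ such that the following holds for large $n$, with $d=\lceil A\ln n\rceil$ and $m\ge(d+1)B$. We have $|\mathcal W|\le n^\delta$, and with probability at least $1-n^{-2}$:*

1. *For all reads $x,y$ in different clusters and all $w,w'\in\mathcal W$ that give usable signatures, $|\langle\hat\sigma_w(x),\hat\sigma_{w'}(y)\rangle|\le\beta$.*
2. *For all pairs of reads $x,y$ in the same cluster, some $w,w'\in\mathcal W$ give usable signatures with $\langle\hat\sigma_w(x),\hat\sigma_{w'}(y)\rangle\ge\alpha$.*

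The key point is that the dimension needed for these conclusions does not grow with $B$, while $(\ln|\mathcal W|)/d\to0$ as $B\to\infty$. We can therefore fix the dimension first and then make synchronization as cheap as we like.

### 4.2 Correctness and Running Time

Define
$$\theta(\rho)=\min\Big\{\frac{1-\rho}{1+\rho},\ \frac{2\omega}{3}-1\Big\}.$$

**Proposition 4.2.** *For all $\alpha\in(0,1)$ and $\delta>0$ there are $\beta\in(0,\alpha)$ and an algorithm MATCH with the following guarantee. Suppose that it is given two lists of at most $N\le n$ unit vectors in $\mathbb R^d$, and that the cross pairs with $|\langle u,v\rangle|>\beta$ form a matching. Then it runs in time $O(dN^{1+\theta(\alpha)+\delta}\log n)$. With probability at least $1-n^{-5}$, it returns exactly the cross pairs with $\langle u,v\rangle\ge\alpha$.*

The two propositions give our main result (Appendix B).

**Theorem 4.3 (Main).** *Suppose that the channel has a $\rho$-informative statistic, and let $\varepsilon>0$. There are a constant $C_0$ and parameters for Algorithm 1 such that the following holds for all large $n$, all $m\ge C_0\ln n$, and every partition $\mathbf C$ into $k$ clusters. With probability at least $1-1/n$, the algorithm outputs $\mathbf C$ in time*
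$$O\big(n^{1+\varepsilon}\,k^{\theta(\rho)}\big).$$
*This applies to every edit channel with $p_D+p_S<1$, with*
$$\rho=\frac{(1-p_D-p_S)^2}{1-p_D+p_I}.$$

For the $p$-noisy copies of [23], put $y=2p/3$. Then $\rho=(1-y)^2$ and
$$\frac{1-\rho}{1+\rho}=\frac{2y-y^2}{2-2y+y^2}=\frac{2p}{3}+O(p^2).$$
This ratio is at most $p$, because $3y^2-4y+2>0$. At the rate $p=0.04$ used in [23], the running time is $O(n^{1.028})$.

### 4.3 General Channels

A channel without an informative statistic reveals almost nothing about its input. This gives the following dichotomy (Appendix C).

**Theorem 4.4.** *Every channel satisfies exactly one of the following.*

1. *It has a $\rho$-informative statistic for some $\rho>0$. Hence, for every $\varepsilon>0$, reads with $m\ge C_0\ln n$ can be clustered exactly in time $O(n^{1+\varepsilon}k^{2\omega/3-1})$, with probability at least $1-1/n$.*
2. *For every fixed $s\ge2$ and all $m\le n^{1/5}$, if $\mathbf C$ is a uniform partition into clusters of size $s$, then every algorithm outputs $\mathbf C$ with probability $o(1)$, whatever its running time.*

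### 4.4 Lower Bounds

A *bucketing scheme* is a possibly random family of sets of strings, chosen independently of the data. It stores each read in every set that contains it and compares all pairs within each set. Its *cost* is the number of stored copies plus the number of comparisons. The substring hash tables of [23] are families of this kind.

In the *light bulb problem* [25], we are given $n$ uniform vectors in $\{\pm1\}^m$. They are independent, except for one pair whose coordinates have correlation $r\in(0,1)$. The task is to find this pair. The best exponent we know of that is valid for all constant $r$ is $2\omega/3$ [1, 16].

**Theorem 4.5.**

1. *If $4^m<k$ and $\mathbf C$ is a uniform partition into $k$ clusters of size $s\ge2$, then no algorithm outputs $\mathbf C$ with probability above $1/2$.*
2. *For every $\delta>0$ there is an $a_0>0$ such that the following holds for every edit channel with $a\le a_0$ and every $m$. A bucketing scheme in which two reads of a cluster share a bucket with probability at least $1/2$ has expected cost $\Omega(n^{2-\delta})$ on $n/2$ clusters of size two.*
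3. *The light bulb problem with correlation $r$ reduces in linear time to our clustering problem, with the same $n$ and $m$, for the edit channel with $p_D=p_I=0$ and $a=\sqrt{r/3}$.*

Part 2 shows that the bound of Theorem 4.3 is out of reach for bucketing schemes at high noise. The proofs are in Appendix D.

## 5 Related Work

The closest work is that of Rashtchian et al. [23]. We take from it the data model, merging by representatives, and the idea of summarizing $q$-grams block by block. Many later clustering systems are evaluated experimentally. The recent GACHA algorithm [24] also has a convergence theorem, which assumes a lower bound on the merge probability in each pass. Chachamovitz and Weinberger [6] bound the error probability of the statistically optimal clustering rule.

Several search methods for edit distance can be applied to clustering. These include neighborhood enumeration [20], locality-sensitive hashing [18], and bucketing functions [8]. All of them find candidate pairs through shared buckets. We are not aware of an earlier algorithm for insertion and deletion noise with a noise-independent exponent below two.

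Block sums were used to align traces at arbitrary deletion rates by Holden, Pemantle, Peres, and Zhai [12]. Jeong and Pernice [14] proved that uniform codes achieve positive rate on every deletion channel with deletion probability below one. Their proof compares sums over constant-length blocks and replaces the true block partition by one from a much smaller family. Appendix A follows the same principle. We turn it into a map that is applied to each read separately, make the family small enough to enumerate, and extend it to general channels. Lemma A.1 is a finite version of Gordin's martingale approximation [11].

The techniques behind MATCH are known. The exponent $2/(1+\rho)$ for correlated bit vectors is due to Dubiner [10]. We obtain it from spherical hashing [4, 15] and the amplification of Indyk and Motwani [13]. G. Valiant [26] introduced matrix multiplication for the light bulb problem. Karppa, Kaski, and Kohonen [16] reached the exponent $2\omega/3$, and Alman [1] gave a simpler algorithm; see also [3]. We combine their approach with random hyperplanes [7] and bitwise index decoding, as in Pagh [22]. We include a proof because we must list up to $N$ pairs. The use of hypercontractivity for hashing lower bounds goes back to Motwani, Naor, and Panigrahy [19].

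## 6 Conclusion

Logarithmic-length reads can be clustered exactly in time $O(n^{1+\varepsilon}\sqrt k)$ on every bounded memoryless channel for which they can be clustered at all. At low noise the time is close to linear.

Several questions remain. Our constant $C_0$ is far too large for present read lengths, and it would be useful to know how small it can be. We have analyzed a serial algorithm with random noise, and we have not treated the adversarial outliers considered in [23]. We also do not know whether the coefficient $2/3$ at low noise is the best possible.

## A Block Signatures Separate the Clusters

We use the standard inequalities of Hoeffding, Azuma, McDiarmid, and Bernstein [5]. Hidden constants in this appendix do not depend on $B$, $d$, $m$, or $n$. The phrase "large $B$" refers to a threshold that does not depend on $d$, $m$, or $n$.

### A.1 Basic Properties of Statistics

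Fewer than $q$ of the $q$-grams in a concatenation cross the boundary. Therefore
$$|F(xy)-F(x)-F(y)|\le q. \tag{1}$$

Let $f$ be centered, and let $e(\ell)=\mathbb EF(x)$ for a noisy copy $x$ of a uniform center of length $\ell$. By (1), $|e(r\ell)-re(\ell)|\le rq$. Dividing by $r$ and letting $r\to\infty$ gives
$$|e(\ell)|\le q\quad\text{for all }\ell. \tag{2}$$

The strings emitted by the letters of a uniform center are i.i.d. By (1), changing one of them changes $F(x)$ by at most $2\Lambda+4q$. McDiarmid's inequality and (2) then show that, for a center of length $B$,
$$F(x)/\sqrt B\ \text{ has sub-Gaussian norm }O(1),\qquad\text{and so}\qquad V_B=O(B). \tag{3}$$

**Lemma A.1.** *Let $f$ be centered, let $\kappa=4q+2\Lambda+1$, and let $x$ be a noisy copy of a uniform center of any length $\ell$. There is a martingale $(M_i)_{i\ge0}$ with $|M_i-P_x(i)|\le\kappa$ and $|M_{i+1}-M_i|\le\kappa$ for all $i$.*

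*Proof.* Let $\tau_i$ be the least number of initial center letters whose outputs have total length at least $i$. Set $\tau_i=\ell$ if $|x|<i$. These are nondecreasing stopping times for the sequence of emitted strings. Let $M_i$ be the expectation of $F(x)$ given the emitted strings up to time $\tau_i$. This is a martingale.

Write $x=x'x''$, where $x'$ is the output up to time $\tau_i$. Conditionally, $x''$ is a noisy copy of a uniform center of length $\ell-\tau_i$. So (1) and (2) give $|M_i-F(x')|\le2q$. The string $x'$ extends the prefix defining $P_x(i)$ by at most $\Lambda$ characters. Hence $|M_i-P_x(i)|\le2q+\Lambda$. The increment bound follows because $|P_x(i+1)-P_x(i)|\le1$. □

For the rest of this appendix, $f$ is $\rho$-informative. In particular, $\mu>0$.

### A.2 A Short List of Schedules Tracks the Drift

Assume $m\ge(d+1)B$. For a read $x$ and $1\le t\le d+1$, let $\xi_t$ be the output of the $t$th block of $B$ center letters. The *true cuts* are $c_t=|\xi_1|+\dots+|\xi_t|$, with $c_0=0$.

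**Lemma A.2.** *For large $B$, we have $|\mathcal W|\le(3e/\zeta)^{\zeta d}$. With probability at least $1-e^{-d}$, some $w\in\mathcal W$ satisfies $|w_t-c_t|\le H$ for all $t\le d$.*

*Proof.* Take $B$ large enough that $\zeta\le1$, and put $R=\lfloor\zeta d\rfloor$. Split each increment $j_t-j_{t-1}$ into its positive and negative parts. This gives $2d$ nonnegative integers with sum at most $R$. The number of choices is at most $\binom{2d+R}{R}\le(3e/\zeta)^{\zeta d}$.

For the second claim, let $\Delta_t=c_t-\mu Bt$. The increments $X_t=\Delta_t-\Delta_{t-1}$ are independent. Each is a centered sum of $B$ independent variables with range $[0,\Lambda]$. Hoeffding's lemma gives
$$\mathbb E\exp\big(|X_t|/(\Lambda\sqrt B)\big)\le2e^{1/8}<e .$$
By Markov's inequality, $\sum_{t\le d}|X_t|\le2\Lambda\sqrt B\,d$ with probability at least $1-e^{-d}$. Assume that this holds.

Set $j_0=0$. Among the integers $j$ with $|\Delta_t-hj|\le h$, let $j_t$ be the one nearest to $j_{t-1}$. If $j_t>j_{t-1}$, then $j_t-1$ is not admissible, which forces $\Delta_t-hj_t>0$. Likewise, $j_t<j_{t-1}$ forces $\Delta_t-hj_t<0$. In all cases,
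$$h|j_t-j_{t-1}|+|\Delta_t-hj_t|=|\Delta_t-hj_{t-1}|\le|\Delta_{t-1}-hj_{t-1}|+|X_t|.$$
Summing over $t$ gives $\sum_t|j_t-j_{t-1}|\le2\Lambda\sqrt B\,d/h\le\zeta d$.

Each number $\lfloor\mu Bt\rfloor+hj_t$ is within $H$ of $c_t$. Since the $c_t$ are nondecreasing, the running maximum $w_t$ is also within $H$ of $c_t$. Finally, $w_t-w_{t-1}\le\Lambda B+2H\le(\Lambda+1)B$ for large $B$. Thus $w\in\mathcal W$. □

Define the *ideal signature* $U(x)\in\mathbb R^d$ by $U(x)_t=F(\xi_t)/\sqrt{V_B}$.

**Lemma A.3.** *Let $\eta>0$. For large $B$, with probability at least $1-2e^{-d}$, some $w\in\mathcal W$ satisfies $\|\sigma_w(x)-U(x)\|\le\eta\sqrt d$.*

*Proof.* If $|\xi_t|<H$, set $Y_t=H$. Otherwise let $Y_t$ be the maximum of $|F(u)|$ over nonempty substrings $u$ of $\xi_t$ of length at most $H$. The variables $Y_1,\dots,Y_{d+1}$ are i.i.d. We first bound $\sum_tY_t^2$.

Apply Lemma A.1 to $\xi_t$. If $u$ occupies positions $i+1,\dots,j$ of $\xi_t$, then (1) gives $|F(u)|\le|M_j-M_i|+3\kappa$. For $j-i\le H$, Azuma's inequality gives
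$$\Pr[|M_j-M_i|>s]\le2e^{-s^2/(2\kappa^2H)}.$$
Integrating this tail yields $\mathbb E\exp\big((M_j-M_i)^2/(6\kappa^2H)\big)\le2$.

Put $\lambda=1/(12\kappa^2H)$, so that $\lambda F(u)^2\le(M_j-M_i)^2/(6\kappa^2H)+1$. There are at most $(\Lambda B)^2$ pairs $(i,j)$. Also $\Pr[|\xi_t|<H]\le e^{-\Omega(B)}$ by Hoeffding's inequality. For large $B$, it follows that
$$\mathbb E e^{\lambda Y_t^2}\le2e(\Lambda B)^2+e^{H}e^{-\Omega(B)}\le B^3 .$$
By Markov's inequality, except with probability $B^{-(d+1)}\le e^{-d}$,
$$\sum_{t=1}^{d+1}Y_t^2\le\frac{4(d+1)\ln B}{\lambda}=O(dH\ln B).$$

Now take the schedule $w$ from Lemma A.2. We claim that for $1\le t\le d$,
$$|P_x(w_t)-P_x(c_t)|\le Y_t+Y_{t+1}+q .$$
Suppose that $w_t\ge c_t$. The left side is always at most $H$, which settles the case $|\xi_{t+1}|<H$. Otherwise the characters between the two cuts form a prefix of $\xi_{t+1}$ of length at most $H$, and (1) applies. The case $w_t<c_t$ is the same, with a suffix of $\xi_t$.

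Using (1) once more, and setting $Y_0=0$, we get
$$\sqrt{V_B}\,|\sigma_w(x)_t-U(x)_t|\le Y_{t-1}+2Y_t+Y_{t+1}+3q .$$
Since $V_B\ge\nu B$, this gives $\|\sigma_w(x)-U(x)\|^2=O(dB^{-1/3}\ln B)$. That is at most $\eta^2d$ for large $B$. □

### A.3 Cluster Analysis for Block Signatures

**Lemma A.4.** *Let $0<\alpha<\rho$. There is a $\nu_1\in(0,1]$, independent of $B$, such that the following holds for large $B$. If $x,y$ are two reads in one cluster, then with probability at least $1-10e^{-\nu_1d}$, some $w,w'\in\mathcal W$ give usable signatures with $\langle\hat\sigma_w(x),\hat\sigma_{w'}(y)\rangle\ge\alpha$.*

*Proof.* Choose $\eta\in(0,1/4]$ with $(\rho-4\eta)/(1+2\eta)^2\ge\alpha$. The pairs $(U(x)_t,U(y)_t)$ are i.i.d. over $t$. Each coordinate has second moment one, and their product has mean at least $\rho$.

By (3) and $V_B\ge\nu B$, the coordinates have sub-Gaussian norm $O(1)$. Their squares and products therefore have sub-exponential norm $O(1)$. Bernstein's inequality gives a constant $\nu_1\in(0,1]$, independent of $B$, such that with probability at least $1-6e^{-\nu_1d}$,
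$$\|U(x)\|^2,\ \|U(y)\|^2\in[(1-\eta)d,(1+\eta)d],\qquad\langle U(x),U(y)\rangle\ge(\rho-\eta)d .$$

Except with probability $4e^{-d}$, Lemma A.3 provides schedules $w$ for $x$ and $w'$ for $y$. Both signatures then have norm between $(1-2\eta)\sqrt d$ and $(1+2\eta)\sqrt d$, so they are usable. By Cauchy–Schwarz, their inner product is at least
$$(\rho-\eta)d-\eta(1+\eta)d-\eta(1+2\eta)d\ge(\rho-4\eta)d .$$
Dividing by the norms proves the lemma. □

**Lemma A.5.** *Let $\beta>0$ and $\nu_2=\beta^2\nu/(32\kappa^2(\Lambda+1))$, and let $B$ be large. Fix $w,w'\in\mathcal W$ and reads $x,y$ in different clusters. The probability that both signatures are usable and $|\langle\hat\sigma_w(x),\hat\sigma_{w'}(y)\rangle|>\beta$ is at most $2e^{-\nu_2d}$.*

*Proof.* Condition on $y$, which is independent of $x$, and put $v=\hat\sigma_{w'}(y)$. Let $M$ be the martingale of Lemma A.1 for $x$, and define
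$$Z=\sum_tv_t\,(M_{w_t}-M_{w_{t-1}}).$$
Then $Z$ differs from $\sqrt{V_B}\langle\sigma_w(x),v\rangle$ by at most $2\kappa\sum_t|v_t|\le2\kappa\sqrt d$.

The event in question implies $|\langle\sigma_w(x),v\rangle|>\beta\sqrt d/2$. For large $B$, it therefore implies $|Z|>\beta\sqrt{dV_B}/4$. The windows of $w$ are disjoint and have length at most $(\Lambda+1)B$. So $Z$ is a sum of martingale differences whose squared bounds total at most $\kappa^2(\Lambda+1)B$. Azuma's inequality and $V_B\ge\nu B$ finish the proof. □

*Proof of Proposition 4.1.* Set $A=8/\min\{\nu_1,\nu_2\}$, which does not depend on $B$. Then take $B$ large enough for the lemmas above and for $2A\zeta\ln(3e/\zeta)\le\delta$. Since $d\le2A\ln n$, Lemma A.2 gives $|\mathcal W|\le n^\delta\le n$. A union bound over pairs of reads and pairs of schedules bounds the failure probability by $n^2\cdot10n^{-8}+n^4\cdot2n^{-8}\le n^{-2}$. □

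## B Guarantees for Matching and Clustering

Denote the lists in Proposition 4.2 by $(u_i)$ and $(v_j)$. A pair is *near* if $\langle u_i,v_j\rangle\ge\alpha$, and *far* if $|\langle u_i,v_j\rangle|\le\beta$. By assumption, the pairs that are not far form a matching. We may assume that $N$ exceeds a large constant, since otherwise we test all pairs.

Both procedures below verify a pair before reporting it. It therefore suffices to find all near pairs with probability at least $1/4$. Taking the union of $O(\log n)$ independent runs of the faster procedure then proves Proposition 4.2.

### B.1 Matching by Hashing

**Lemma B.1.** *For sufficiently small $\beta=\beta(\alpha,\delta)$, all near pairs can be found with probability at least $1/4$ in time $O(dN^{2/(1+\alpha)+\delta})$.*

*Proof.* Fix a constant $\tau$, and generate standard Gaussian vectors $g_1,g_2,\dots$ as needed. Hash $u$ to the least $i$ with $\langle g_i,u\rangle\ge\tau$. This takes expected time $O(d)$.

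Let $\Gamma(r)$ be the probability that two standard Gaussians with correlation $r$ both exceed $\tau$. Unit vectors with inner product $r$ collide with probability $\phi(r)=\Gamma(r)/(2\Gamma(1)-\Gamma(r))$. This is nondecreasing in $r$, by Slepian's inequality. For fixed $r\in[0,1]$ and $\tau\to\infty$, the Gaussian tail estimate is $\ln\Gamma(r)\sim-\tau^2/(1+r)$. Hence
$$\ln\frac1{\phi(r)}\sim\frac{\tau^2}{2}\cdot\frac{1-r}{1+r}\qquad(0\le r<1).$$
Choose $\beta$ small and then $\tau$ large, so that
$$\gamma:=\frac{\ln\phi(\alpha)}{\ln\phi(\beta)}\le\frac{1-\alpha}{1+\alpha}+\frac\delta2 .$$

In one round, concatenate $\lceil\ln N/\ln(1/\phi(\beta))\rceil$ independent hashes, sort the vectors by key, and test all colliding cross pairs. A far pair collides with probability at most $1/N$, so the expected number of tests is at most $2N$. A near pair collides with probability at least $\phi(\alpha)N^{-\gamma}$.

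After $\lceil N^\gamma\ln(2N)/\phi(\alpha)\rceil$ rounds, all near pairs have been found with probability at least $1/2$. The expected time is $dN^{1+\gamma}\,\mathrm{polylog}\,N$. Stopping at four times this bound loses probability at most $1/4$. □

### B.2 Matching by Matrix Multiplication

**Lemma B.2.** *For sufficiently small $\beta=\beta(\alpha,\delta)$, all near pairs can be found with probability at least $1/2$ in time $O(dN^{2\omega/3+\delta})$.*

*Proof.* Let $b>64/\alpha^2$ be a large integer constant. Set
$$\beta=b^{-1/2},\qquad g=\lceil N^{1/3}\rceil,\qquad L=\lceil\log_2N\rceil .$$
Index each list by $L$-bit strings. Let $t$ be the least even integer with
$$(\alpha^2b/64)^t\ge256Lg^2, \tag{4}$$
and let $D=b^t$. Then $D\ge g^2$. For any fixed $\delta'>0$, a large enough $b$ gives $D=O(g^{2+\delta'})$ and $2^t=O(g^{\delta'})$. We describe one round of the procedure.

**Features.** Draw $tb$ independent Gaussian vectors. The signs of their inner products with $u$ form vectors $\varphi_1(u),\dots,\varphi_t(u)\in\{\pm1\}^b$. Put $\Phi(u)=\varphi_1(u)\otimes\dots\otimes\varphi_t(u)\in\{\pm1\}^D$ and
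$$K_{ij}=\langle\Phi(u_i),\Phi(v_j)\rangle=\prod_{\ell=1}^t\langle\varphi_\ell(u_i),\varphi_\ell(v_j)\rangle .$$
For unit vectors with inner product $r$, corresponding signs have correlation $\frac2\pi\arcsin r$. Its absolute value lies between $|r|/2$ and $|r|$. The $t$ factors of $K_{ij}$ are independent, so a far pair satisfies
$$\mathbb EK_{ij}^2\le(b+b^2\beta^2)^t=(2b)^t .$$
For a near pair, each factor has mean at least $\alpha b/2$ and variance at most $b$. By Chebyshev's inequality, it is at least $\alpha b/4$ with probability at least $1/2$. Thus $K_{ij}\ge T:=(\alpha b/4)^t$ with probability at least $2^{-t}$.

**Tests.** Assign the indices of each list independently and uniformly to $g^2$ groups. Give them independent uniform signs, $s_i$ in the first list and $s'_j$ in the second. A *cell* is a pair $(I,J)$ of groups, one from each list.

A *test* specifies one list, one bit position, and one bit value, so there are $4L$ tests. For every test and cell, compute
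$$\sum_{i\in I,\ j\in J}s_is'_jK_{ij},$$
restricted to the terms whose index in the specified list has the specified bit. For each list and bit position, the cell selects the bit value whose sum is larger in absolute value. These bits spell one candidate pair per cell, which we verify directly.

**Correctness.** Fix a near pair $(i,j)$ and consider its cell. Any other pair that is not far has both indices different from $i$ and $j$. Such a pair lies in the cell with probability $g^{-4}$. With probability at least $1-N/g^4\ge1/2$, the cell contains none of them. This event is independent of the Gaussian vectors.

The expected number of far pairs in the cell is at most $(1+N/g^2)^2\le4g^2$. The sign products of distinct pairs are orthogonal. So in any test, the total contribution of far pairs has second moment at most $4g^2(2b)^t$. By Markov's inequality and (4), this contribution reaches $T/2$ in absolute value in some test with probability at most
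$$4L\cdot\frac{16g^2(2b)^t}{T^2}=64Lg^2\Big(\frac{32}{\alpha^2b}\Big)^t\le\frac{2^{-t}}4 .$$

Hence, with probability at least $2^{-t}/2-2^{-t}/4$, every test that includes $(i,j)$ has absolute value above $T/2$, and every other test has absolute value below $T/2$. The cell then spells $(i,j)$. After $\lceil4\cdot2^t\ln(2N)\rceil$ independent rounds, all near pairs have been found with probability at least $1/2$.

**Running time.** For one test, we first compute the restricted sums $\sum_{i\in I}s_i\Phi(u_i)$ for all groups $I$, and likewise for the second list. Split the groups of a list into at most $g^2+N/g\le2g^2$ pieces of at most $g$ vectors each.

Since $t$ is even, each $\Phi(u_i)$ is a tensor product of two vectors of length $\sqrt D$. The sum over one piece is therefore the product of a $\sqrt D\times g$ matrix and a $g\times\sqrt D$ matrix. As $g\le\sqrt D$ and $\omega\ge2$, all pieces together cost
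$$O\big(g^2D^{(\omega+\delta')/2}\big)=O(D^{\omega+\delta'}).$$

The values of the test in all cells are the entries of the product of a $g^2\times D$ matrix and a $D\times g^2$ matrix. This also costs $O(D^{\omega+\delta'})$. In each round, computing the signs costs $O(Ntbd)$, and decoding and verification cost $O(g^4(L+d))$. Summing over tests and rounds gives $O(d\,g^{2\omega+O(\delta')})$. A small enough $\delta'$ proves the lemma. □

### B.3 Proof of Theorem 4.3

Let $\delta=\min\{\varepsilon,1\}/5$. Choose $\alpha\in(0,\rho)$ with $\theta(\alpha)\le\theta(\rho)+\delta$. Take $\beta$ from Proposition 4.2, and then take $A,B$ from Proposition 4.1. Set $C_0=2AB$, so that $m\ge(d+1)B$ for large $n$. Assume that both conclusions of Proposition 4.1 hold.

**Correctness.** We use induction on the recursion. Suppose that both halves have been clustered correctly. Then the representatives in each half come from distinct true clusters. By conclusion 1, every pair that is not far lies within a true cluster. These pairs therefore form a matching, and each call to MATCH meets its requirement.

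If the calls succeed, then every recorded pair lies within a true cluster, because $\alpha>\beta$. By conclusion 2, every pair of representatives from a common true cluster is recorded for some $(w,w')$. So the merged clustering is correct.

There are at most $n^{1+2\delta}\le n^2$ calls, each with fresh randomness. The total failure probability is at most $n^{-2}+n^{-3}\le1/n$.

**Running time.** The count in Lemma A.2 bounds the number of sequences $(j_t)$, so the schedules can be listed in time $n^\delta\,\mathrm{poly}(d)$. In a correct execution, a recursive call on $\ell$ reads has lists of size at most $\min\{\ell,k\}$. Its own work is therefore $O(n^{2\delta}\,\ell\,k^{\theta(\alpha)+\delta}\log^2n)$. The values of $\ell$ at each depth sum to at most $n$, and there are $O(\log n)$ depths. The total time is
$$O\big(n^{1+4\delta}k^{\theta(\rho)}\log^3n\big)=O\big(n^{1+\varepsilon}k^{\theta(\rho)}\big).$$
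The statement about edit channels is Lemma C.1. □

## C Existence of Informative Statistics

**Lemma C.1.** *An edit channel with $a>0$ has an $(a^2/\mu)$-informative statistic, where $\mu=1-p_D+p_I$.*

*Proof.* Take $q=1$, with $f(\mathsf A)=f(\mathsf C)=1$ and $f(\mathsf G)=f(\mathsf T)=-1$. Given the sequence of edit operations, a noisy copy of a uniform center is a uniform string. Hence $\mathbb EF(x)=0$ and $V_B=\mathbb E|x|=\mu B$.

Given the center $z$, the two copies are independent, and $\mathbb E[F(x)\mid z]=a\sum_if(z_i)$. Therefore $\mathbb E[F(x)F(y)]=a^2B$. □

**Lemma C.2.** *If a channel has no $\rho$-informative statistic for any $\rho>0$, then for every $m$,*
$$\sum_x\max_{z\in\Sigma^m}Q(x\mid z)\le(\Lambda m+1)^2 .$$

*Proof.* If $\mu=0$, every output is empty and the claim is immediate. Assume $\mu>0$. For a statistic $f$, let $G_f(u)$ be the expectation of $F$ on a noisy copy of the fixed string $u$.

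**Step 1.** We show that every centered $f:\Sigma^q\to[-1,1]$ satisfies $|G_f(u)|\le6q$ for all $u$.

Suppose that $|G_f(u)|>6q$ for some $u$. Divide a uniform center $z$ of length $B$ into $\lfloor B/|u|\rfloor$ segments of length $|u|$ and a remainder. Condition on one segment being equal to $u$. The read then has three parts, and the outer two are noisy copies of uniform centers. Applying (1) and (2) twice each shows that the conditional mean of $F(x)$ exceeds $2q$ in absolute value.

The unconditional mean has absolute value at most $q$. So the conditional expectation of $G_f(z)$ given this segment has variance at least $4^{-|u|}$.

The segments are independent. The centered conditional expectations are thus projections of $G_f(z)$ onto mutually orthogonal subspaces. By Bessel's inequality,
$$\mathbb E[F(x)F(y)]=\mathbb E[G_f(z)^2]\ge\lfloor B/|u|\rfloor\,4^{-|u|}.$$
Jensen's inequality gives $V_B\ge\mathbb E[G_f(z)^2]$, and (3) gives $V_B=O(B)$. So $f$ is $\rho$-informative for some $\rho>0$, a contradiction.

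**Step 2.** Fix a nonempty string $x$ of length $q$. Let $N_x(y)$ count the occurrences of $x$ as a substring of $y$. For a noisy copy $y$ of a uniform center of length $B$, the limit
$$\pi(x)=\lim_{B\to\infty}\frac{\mathbb EN_x(y)}{\mu B}$$
exists by (1) and Fekete's lemma. The expected number of $q$-grams of $y$ is $\mu B+O(q)$. It follows that $\sum_{|x|=q}\pi(x)=1$ and that the statistic $f=\mathbf 1\{\cdot=x\}-\pi(x)$ is centered.

Fix $z\in\Sigma^m$, and let $u$ consist of $r$ repetitions of $z$. Each repetition emits exactly $x$ with probability $Q(x\mid z)$, and different repetitions give different occurrences. The whole output has length at most $r\Lambda m$. By Step 1,
$$rQ(x\mid z)-r\Lambda m\,\pi(x)\le G_f(u)\le6q .$$
Letting $r\to\infty$ gives $Q(x\mid z)\le\Lambda m\,\pi(x)$.

Sum this bound over all $x$ of lengths $1,\dots,\Lambda m$, and add at most one for the empty string. The total is at most $(\Lambda m)^2+1$. □

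*Proof of Theorem 4.4.* If an informative statistic exists, Theorem 4.3 gives the first alternative and rules out the second.

Otherwise, put $Q^*(x)=\max_zQ(x\mid z)$. Under any partition, the reads equal $(x_1,\dots,x_n)$ with probability at most $\prod_iQ^*(x_i)$. On each input, the output probabilities of an algorithm sum to one. By Lemma C.2, its success probabilities, summed over all partitions, total at most
$$\Big(\sum_xQ^*(x)\Big)^n\le(\Lambda m+1)^{2n}\le n^{2n/5+o(n)} .$$
The number of partitions into $k=n/s$ clusters of size $s$ is $n!/(k!\,(s!)^k)\ge n^{n/2-o(n)}$. So the average success probability is $o(1)$. □

## D Lower Bound Analysis

*Proof of Theorem 4.5.*

**Read length.** If $4^m<k$, then two clusters have the same center. Reveal the center of every read to the algorithm. The partition is then uniform among the partitions into clusters of size $s$ on which the revealed centers are constant. There are at least two of these, so the success probability is at most $1/2$.

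**Bucketing.** Choose an even integer $r\ge2$ with $2/r\le\delta$, and let $a_0=r^{-2}2^{-r}$. Obtain $Y$ from the center $z$ by replacing each letter that does not survive with an erasure symbol. Given $Y$, the read $x$ is independent of $z$. Define the operator $T\varphi=\mathbb E[\varphi(z)\mid Y]$. We claim that $\|T\varphi\|_r\le\|\varphi\|_2$.

First let $m=1$, normalize $\|\varphi\|_2=1$, and put $c=\mathbb E\varphi$. Then $|\varphi|\le2$ and $|c|\le1$. Taylor's theorem at $c$ gives $\mathbb E\varphi^r\le c^r+r^22^r(1-c^2)$. Therefore
$$\|T\varphi\|_r^r=a\,\mathbb E\varphi^r+(1-a)c^r\le c^r+(1-c^2)\le1 .$$
Since $r\ge2$, this inequality tensorizes by Minkowski's inequality (see [17]). That proves the claim for all $m$.

Now let $E$ be a bucket, with $\pi_E=\Pr[x\in E]$. Put $\varphi(z)=\Pr[x\in E\mid z]$ and $\psi(Y)=\Pr[x\in E\mid Y]\in[0,1]$. Hölder's inequality gives
$$\|\varphi\|_2^2=\mathbb E[\psi\cdot T\varphi]\le\|\psi\|_{r/(r-1)}\|\varphi\|_2\le\pi_E^{1-1/r}\|\varphi\|_2 .$$
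Two reads of one cluster both lie in $E$ with probability $\|\varphi\|_2^2\le\pi_E^{2-2/r}$. The hypothesis on the scheme thus implies $\mathbb E\sum_E\pi_E^{2-2/r}\ge1/2$.

Reads in different clusters are independent, so bucket $E$ has expected cost
$$\Omega\big(n\pi_E+n^2\pi_E^2\big)=\Omega\big((n\pi_E)^{2-2/r}\big).$$
Summing over the buckets gives $\Omega(n^{2-\delta})$.

**Light bulb reduction.** Identify $\Sigma$ with $\mathbb Z_2^2$. For each coordinate, independently choose a uniform nontrivial character $\chi$, shared by all $n$ vectors. Replace each bit in that coordinate by an independent uniform letter on which $\chi$ takes the value of that bit.

Each unplanted vector becomes a uniform string, independent of the characters and of all other strings. For the planted pair, the coordinates are independent. Each has joint distribution
$$\Pr[c,c']=\frac1{16}\Big(1+\frac r3\sum_{\chi\ne1}\chi(c)\chi(c')\Big)=\frac1{16}\Big(1+\frac r3\big(4\cdot\mathbf 1\{c=c'\}-1\big)\Big),$$
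where $r$ is now the planted correlation. This is the distribution of two noisy copies of a uniform letter when $p_D=p_I=0$ and $a^2=r/3$. The strings therefore follow our data model, with one cluster of size two and $n-2$ singletons. Recovering the clustering reveals the planted pair. □
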